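# The Price of Anarchy of Turn-Taking Controllers in Networked Control Systems with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controllers of a networked control system (NCS) are often designed by replacing a common quadratic cost with a non-cooperative game. This paper determines how much the replacement can lose when the controllers take turns, hear all earlier commands, and use weights between $\theta$ and $1$ times the common weights, where $0<\theta<1$. The loss is measured by the worst ratio of equilibrium cost to optimal cost over discrete-time linear plants of all orders and delays. For two controllers and $N$ periods, this ratio equals $\lambda^{-N}$ up to a factor depending only on $\theta$, where $\lambda$ is the elliptic modular function at nome $\theta^2$. For $p$ controllers, the exact growth rate solves a scalar extremal problem. As $\theta\to1$, the ratio has a sharp transition at $(1-\theta)\log N=2\pi\arcsin(1/\sqrt p)$: it tends to one below this value and is stretched-exponential in $N$ above it. For two controllers, the smallest plant order, counting stored commands, that permits exponential loss is of order $1/(1-\theta)$. If the controllers move simultaneously, the ratio is unbounded already for two periods.

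## I. Introduction

In a networked control system, several controllers act on one plant through channels with delays. Wang and Wang [1] start from a common quadratic cost for such a system and replace it with a game in which each controller pays only for its own effort. They solve the game by dynamic programming and compare the total cost with other designs in simulations. They do not bound its distance from the optimum of the original problem. The worst ratio of the two costs is called the price of anarchy.

The equilibria of linear quadratic games are well characterized [2], but much less is known about their efficiency. Başar and Zhu [3] bound the price of anarchy for scalar plants. For vector plants, the coupled Riccati recursions may fail to converge, and longer horizons need not help [4], [5]. Recursions for agents that act in turn are derived in [6].

One expects a small loss when the objectives nearly agree. Near-potential games formalize this idea. They give approximate equilibria [7], [8], or trajectory estimates that depend on the system [9]. Taking turns selects the optimum in repeated games with identical interests [10], and it can improve the price of anarchy [11]. On the other hand, a small disagreement can compound geometrically over a sequence of decisions, as in present-biased planning [12]. None of these works determines how fast it compounds in linear quadratic control.

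This paper answers that question for controllers that take turns and whose weights lie between $\theta$ and $1$ times the common weights. For two controllers, a move-by-move argument bounds the loss per period by $\theta^{-2}$. The true worst-case factor is $1/\lambda$, where

$$
\lambda=16\,\theta^2\prod_{j\ge1}\left(\frac{1+\theta^{4j}}{1+\theta^{4j-2}}\right)^{8}.
\tag{1}
$$

This factor exceeds one for every $\theta<1$. At $\theta=1/2$, however, it is about $1.013$, against the elementary bound of $4$. We also find the exact rate for any number of controllers and the critical horizon as $\theta\to1$. For two controllers we find the critical plant order up to a constant factor. The game of [1] itself, which has simultaneous moves and $\theta=0$, admits no bound at all.

The proof encodes dynamic programming in a triangular matrix and the matrix in a family of analytic functions. The growth rate is set by the zero nearest the origin. Two matrix results lie behind this approach. The Hermitian and skew-Hermitian parts of a nilpotent matrix are comparable up to a logarithm of its size [13], and the numerical range of an oblique projection is an ellipse [14].

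Section II gives the model. Section III treats two controllers, and Section IV treats any number. Section V evaluates the rates, and Section VI concludes.

## II. System Model and Problem Formulation

This section describes the plant and the order of moves, and then defines the price of anarchy.

### A. Distributed Control System

There are $p\ge2$ controllers, and the plant is

$$
x(k+1)=\Phi x(k)+\sum_{i=1}^p\sum_{j=0}^d\Gamma_{i,j}u_i(k-j),\qquad x(0)=x_0.
\tag{2}
$$

Here $x(k)\in\mathbb R^M$, $u_i(k)\in\mathbb R^{m_i}$, and $u_i(k)=0$ for $k<0$. The sampled model of [1] has $d=1$. We allow every system of the form (2), whether or not it arises from sampling. Its *augmented order* is

$$
n=M+(d+1)\textstyle\sum_i m_i .
$$

In each period the controllers issue their commands in the order $1,\dots,p$. Each knows the state and all earlier commands. Over $N$ periods there are $T=pN$ moves $v_0,\dots,v_{T-1}$, and move $t$ belongs to controller $i(t)=1+(t\bmod p)$. In [1], commands of the same period are issued simultaneously. That protocol is considered in Section III-B.

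### B. Problem Formulation

The common cost is

$$
J=x(N)^\top Q_Nx(N)+\sum_{k=0}^{N-1}\Big\{x(k)^\top Qx(k)+\sum_{j=1}^pu_j(k)^\top R_ju_j(k)\Big\},
$$

with $Q\succ0$, $R_j\succ0$ and $Q_N\succeq0$. Its minimum is $J^*$. Controller $i$ minimizes a cost $J_i$ of the same form, with weights $Q_{i,N}$, $Q_i$ and $R_{ij}$. The game is *$\theta$-aligned* if

$$
\theta Q_N\preceq Q_{i,N}\preceq Q_N,\qquad \theta Q\preceq Q_i\preceq Q,\qquad \theta R_j\preceq R_{ij}\preceq R_j .
$$

Unless stated otherwise, $0<\theta<1$. The costs are quadratic forms in the trajectory $\xi=(x_0,v_0,\dots,v_{T-1})$, and alignment gives

$$
\theta J\le J_i\le J. \tag{3}
$$

At each step of backward induction, one controller minimizes a strictly convex quadratic. Hence there is a unique subgame-perfect equilibrium. Each move is linear in the $n$-vector consisting of the current state and the last $d+1$ commands of every controller. Let $\xi^e$ be the equilibrium trajectory, and define

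$$
\mathrm{PoA}_{p,N}(\theta)=\sup J(\xi^e)/J^* .
$$

The supremum is over all plants (2), all $\theta$-aligned weights and all $x_0\ne0$.

By (3), replacing one equilibrium move by any other move, with equilibrium play afterwards, lowers $J$ by at most a factor $\theta$. Induction gives the elementary bound $\mathrm{PoA}_{p,N}\le\theta^{-pN}$.

Throughout, we write

$$
\varepsilon=\tfrac12\log\frac1\theta,\qquad c=\cosh\varepsilon=\frac{1+\theta}{2\sqrt\theta},\qquad \omega=e^{2\pi\mathrm i/p}.
$$

Integrals without limits are normalized averages over the unit circle.

## III. Price of Anarchy for the Two-Controller Case

This section derives the exact growth rate and then considers two special classes of games. The first two steps of the derivation hold for every $p$.

### A. Derivation of the Growth Rate

#### 1) The equilibrium equations

Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_i$ be the bilinear forms of $J$ and $J_i$. Consider the trajectories that have $x_0=0$, have zero moves before $t$, and follow the equilibrium law after $t$. Parametrize them linearly as $L_th$, with $h\in\mathbb R^{m_{i(t)}}$, so that $J_{i(t)}(L_th)=|h|^2$.

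Suppose a trajectory $\xi$ follows the equilibrium law from move $t$ on. A deviation at move $t$ changes it to $\xi+L_th$. Optimality therefore gives

$$
\langle L_th,\xi\rangle_{i(t)}=0\quad\text{for all }h. \tag{4}
$$

Write $L\eta=\sum_tL_t\eta_t$, and define block matrices $U$ and $G$ by

$$
h^\top U_{ts}h'=\langle L_th,L_sh'\rangle_{i(t)},\qquad h^\top G_{ts}h'=\langle L_th,L_sh'\rangle .
$$

By (4), $U$ is block upper triangular, and $U_{tt}=I$. Since each form is symmetric, we also have $U_{ts}=0$ for distinct moves $t,s$ of the same controller. Thus, if $\Pi_i$ keeps the moves of controller $i$,

$$
J_i(L\Pi_i\eta)=|\Pi_i\eta|^2,\qquad J(L\Pi_i\eta)\le|\Pi_i\eta|^2/\theta. \tag{5}
$$

Let $\xi^o$ be the optimal trajectory. By triangularity, the range of $L$ consists of all trajectories with $x_0=0$. Hence $\xi^e=\xi^o+L\eta$ for some $\eta$, and $\xi^o$ is $J$-orthogonal to this range. Define $g$ by $h^\top g_t=\langle L_th,\xi^o\rangle_{i(t)}$. Applying (4) to $\xi^e$ gives

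$$
U\eta=-g,\qquad J(\xi^e)=J^*+\eta^\top G\eta. \tag{6}
$$

By (3), the form $\langle\cdot,\cdot\rangle_i-\frac{1+\theta}2\langle\cdot,\cdot\rangle$ has norm at most $\frac{1-\theta}2$ relative to $J$. Combining this with (5) and the orthogonality of $\xi^o$, and summing over controllers, we get

$$
|g|^2\le\frac{p(1-\theta)^2}{4\theta}J^*,\qquad \|G\|\le\frac p\theta,\qquad \Big\|U-\frac{1+\theta}2G\Big\|\le\frac{p(1-\theta)}{2\theta}. \tag{7}
$$

Consequently,

$$
\frac{J(\xi^e)}{J^*}\le1+\frac{p^2(1-\theta)^2}{4\theta^2}\,\|U^{-1}\|^2. \tag{8}
$$

#### 2) Passage to analytic functions

Let $\mathcal F_p$ be the set of analytic functions $f$ on the unit disc such that, for every $\zeta$,

$$
\frac1p\sum_{j=0}^{p-1}f(\omega^j\zeta)=1,\qquad f^\sharp(\zeta):=\frac1p\sum_{j=0}^{p-1}|f(\omega^j\zeta)|\le c. \tag{9}
$$

Let $U(\zeta)$ be the triangular matrix with blocks $U_{ts}\zeta^{s-t}$.

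**Lemma 1.** For every complex unit vector $h$, the polynomial $f_h(\zeta)=h^*U(\zeta)h$ belongs to $\mathcal F_p$.

*Proof.* The first average in (9) keeps only the blocks with $i(t)=i(s)$, so it equals one. Since $f_h^\sharp$ is subharmonic, it suffices to bound it for $|\zeta|=1$.

Work in the complexified range of $L$, with the inner product of $J$. Let $H_i$ be the operator that represents $J_i$. From $(H_i-\theta)(I-H_i)\succeq0$ we obtain the inequality behind Kantorovich's bound,

$$
J(H_i\xi)+\theta J(\xi)\le(1+\theta)J_i(\xi). \tag{10}
$$

Put $y_t=\zeta^th_t$ and $\xi_i=L\Pi_iy$. Then $f_h(\omega^j\zeta)=\langle a_j,b_j\rangle$, where

$$
a_j=\sum_i\omega^{j(i-1)}H_i\xi_i,\qquad b_j=\sum_i\omega^{j(i-1)}\xi_i .
$$

We have $2\sqrt\theta\,|\langle a_j,b_j\rangle|\le J(a_j)+\theta J(b_j)$. Averaging over $j$ and using Parseval's identity, (10) and (5) gives

$$
2\sqrt\theta\,f_h^\sharp(\zeta)\le\sum_i\big[J(H_i\xi_i)+\theta J(\xi_i)\big]\le(1+\theta)\sum_iJ_i(\xi_i)=1+\theta.\qquad\blacksquare
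$$

Define

$$
\kappa_p=\inf\{|\zeta|:\ f(\zeta)=0\text{ for some }f\in\mathcal F_p\}. \tag{11}
$$

The functions in $\mathcal F_p$ are uniformly bounded and equal one at the origin, so $\kappa_p>0$. That $\kappa_p<1$ is shown in the next step for $p=2$, and in Appendix C for all $p$.

The class $\mathcal F_p$ is convex. It is invariant under rotations of $\zeta$ and under conjugation of the Taylor coefficients. This has two consequences.

- By Montel's theorem the infimum is attained. After a rotation and an average with the conjugate, some $f\in\mathcal F_p$ has real coefficients and $f(\kappa_p)=0$.
- Every $f\in\mathcal F_p$ has positive real part on $|\zeta|<\kappa_p$. Otherwise the same two operations would give a real function with a zero in $(0,\kappa_p)$.

By Lemma 1, $U(\zeta)$ has positive definite Hermitian part for $|\zeta|<\kappa_p$. So does its inverse $V(\zeta)=\sum_{j<T}V_j\zeta^j$, in which $V_0=I$. For $r<\kappa_p$ and $j\ge1$,

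$$
r^jV_j=\int\big(V(r\zeta)+V(r\zeta)^*\big)\zeta^{-j},\qquad \int\big(V(r\zeta)+V(r\zeta)^*\big)=2I .
$$

The Cauchy–Schwarz inequality gives Carathéodory's estimate $\|V_j\|\le2\kappa_p^{-j}$. Therefore $\|U^{-1}\|\le2\kappa_p^{-T}/(1-\kappa_p)$, and (8) yields

$$
\mathrm{PoA}_{p,N}(\theta)\le1+\left(\frac{p(1-\theta)}{\theta(1-\kappa_p)}\right)^2\kappa_p^{-2pN}. \tag{12}
$$

#### 3) The extremal problem for $p=2$

For $p=2$, condition (9) says that $f=1+\psi$, where $\psi$ is odd and $|1+\psi|+|1-\psi|\le2c$. Thus $\psi$ maps the disc into the ellipse

$$
\mathcal E=\Big\{w:\ |w-\theta\bar w|<\frac{1-\theta^2}{2\sqrt\theta}\Big\}, \tag{13}
$$

which has foci $\pm1$ and semiaxes $\cosh\varepsilon$ and $\sinh\varepsilon$.

Let $\sigma$ map $\mathcal E$ conformally onto the disc, with $\sigma(0)=0$ and $\sigma'(0)>0$. It is odd, and it is real and increasing on the real axis. Schwarz's classical formula [15] expresses it through the Jacobi theta functions:

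$$
\sigma(\sin b)=\vartheta_1(b,q)/\vartheta_4(b,q),\qquad q=e^{-4\varepsilon}=\theta^2. \tag{14}
$$

By the Schwarz lemma, $\psi(\zeta)=-1$ forces $|\zeta|\ge\sigma(1)$. Equality holds for $\psi=-\sigma^{-1}$. Jacobi's product formula then gives

$$
\kappa_2=\sigma(1)=\vartheta_2(0,q)/\vartheta_3(0,q)=\lambda^{1/4}. \tag{15}
$$

#### 4) A worst-case game

Delays allow any quadratic forms to be used as costs.

**Lemma 2.** Let $J,J_1,\dots,J_p$ be positive definite forms in scalar variables $(x_0,v_0,\dots,v_{T-1})$ that satisfy (3). Then their ratio of equilibrium cost to optimal cost is at most $\mathrm{PoA}_{p,N}(\theta)$. If no derivative $\partial J_{i(t)}/\partial v_t$ involves a move before $t$, the equilibrium is the unique point where all these derivatives vanish.

*Proof.* Use the plant with state $x(k)=(x_0,u(k-1),\dots,u(k-N))$. Take the given forms as terminal costs, and let all other weights be $\delta I$. This game is $\theta$-aligned. As $\delta\to0$, every Hessian in the backward induction has a positive definite limit, so the equilibrium and the optimum converge.

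Under the last hypothesis, backward induction shows that each equilibrium move depends only on $x_0$. A deviation therefore changes no later move, and the first-order conditions are the stated ones. $\blacksquare$

Let $\psi=\sum_j\psi_j\zeta^j$ be odd, with real coefficients and values in $\mathcal E$. Suppose that $\psi(r)=-1$ for some $r\in(0,1)$. For real square-summable sequences $y=(y_0,y_1,\dots)$, put $(\Psi y)_t=\sum_j\psi_jy_{t+j}$. Let $y'$ and $y''$ be the parts of $y$ supported on even and odd indices. With $a=(\theta+\theta^{-1})/2$, define

$$
F_1(y)=|y'|^2+a|y''|^2+2y'^\top\Psi y'',\qquad F_2(y)=a|y'|^2+|y''|^2+2y''^\top\Psi y'.
$$

Then

$$
F_1-\theta F_2=\frac{1-\theta^2}2\Big(|y'|^2+\frac{|y''|^2}\theta\Big)+2y'^\top(\Psi-\theta\Psi^\top)y''. \tag{16}
$$

By (13), the Toeplitz operator $\Psi-\theta\Psi^\top$ has norm at most $(1-\theta^2)/(2\sqrt\theta)$. Hence (16) is nonnegative, and by symmetry so is $F_2-\theta F_1$. Dividing these two forms by $1-\theta^2$ gives forms $A,B\ge0$ with

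$$
F_1=A+\theta B,\qquad F_2=\theta A+B. \tag{17}
$$

Let $F=A+B$, so that $\theta F\le F_i\le F$. The form $F$ is invariant under a delay by two indices. It is positive definite, because $(1+\theta)F(y)\ge(1+a-2c)|y|^2$ and $1+a=2c^2$.

Obtain a game by evaluating $F,F_1,F_2$ at

$$
y=(v_0,\dots,v_{T-1},\,x_0,\,rx_0,\,r^2x_0,\dots). \tag{18}
$$

The derivative of $F_{i(t)}$ in $v_t$ is $2(y+\Psi y)_t$, which involves no earlier move. Since $1+\psi(r)=0$, the equilibrium is the geometric sequence $y_t=r^{t-T}x_0$.

Zero commands give the sequence $(r^tx_0)_{t\ge0}$ delayed by $T$ indices. The equilibrium therefore costs exactly $r^{-2T}$ times as much as doing nothing. Taking $\psi=-\sigma^{-1}$ and $r=\kappa_2$, and combining Lemma 2 with (12) and (15), proves the main result.

**Theorem 1.** For two controllers that take turns, every $0<\theta<1$ and every $N\ge1$,

$$
\lambda^{-N}\le\mathrm{PoA}_{2,N}(\theta)\le1+\left(\frac{2(1-\theta)}{\theta(1-\lambda^{1/4})}\right)^2\lambda^{-N},
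$$

where $\lambda\in(0,1)$ is given by (1).

### B. Special Cases

#### 1) Common state weights

Suppose two controllers agree on the state cost, and each counts a fraction $\theta$ of the other's effort:

$$
Q_i=Q,\qquad Q_{i,N}=Q_N,\qquad R_{ii}=R_i,\qquad R_{ij}=\theta R_j\quad(j\ne i). \tag{19}
$$

At $\theta=1$ these are the costs of the original problem in [1]. At $\theta=0$ they are the costs of its game with common state weights.

With one extra period, this class approximates any costs of the form (17). Regard $A$ and $B$ as matrices acting on the vector $\xi$ made of $x_0$ and the scalar moves of the first $N$ periods. Give controller $i$ an additional vector input $w_i$, which the plant stores for one period. The plant also stores $x_0$ and all scalar moves. Take $Q=\delta I$, $R_i=\operatorname{diag}(\delta,I)$, horizon $N+1$, and terminal cost

$$
K|w_1(N)-A^{1/2}\xi|^2+K|w_2(N)-B^{1/2}\xi|^2 .
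$$

The earlier values of $w_i$ and the last scalar moves enter only through separate squares, so they are zero in equilibrium. In the last period, whether the controllers move in turn or simultaneously,

$$
w_1(N)=\tfrac K{K+1}A^{1/2}\xi,\qquad w_2(N)=\tfrac K{K+1}B^{1/2}\xi .
$$

As $\delta\to0$ and $K\to\infty$, the induced costs on $\xi$ tend to $A+\theta B$ and $\theta A+B$, and the induced common cost tends to $A+B$. The lower bound of Theorem 1 therefore carries over.

For $\theta=0$, use $A=F_1$ and $B=F_2$ from the one-period game with a parameter $\theta'>0$. The resulting lower bound tends to infinity as $\theta'\to0$.

For simultaneous moves, use the one-period forms

$$
\begin{aligned}
F_1&=x_0^2+v_0^2+av_1^2+2\rho v_0v_1+2\gamma x_0v_0,\\
F_2&=x_0^2+av_0^2+v_1^2+2\rho v_0v_1 .
\end{aligned}
$$

Since $[0,1]\subset\mathcal E$, the calculation in (16) shows that $A$ and $B$ are uniformly positive definite for $\rho\in[0,1]$ and a small fixed $\gamma>0$. For $\rho<1$ the Nash equilibrium is unique, remains so under small perturbations, and has $v_0=-\gamma x_0/(1-\rho^2)$. Its cost diverges as $\rho\to1$, while the cost of zero commands stays bounded. For $\theta=0$, again take $A=F_1$ and $B=F_2$, with any $a>1$. We have proved the following.

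**Theorem 2.** Consider two controllers with the weights (19).

(a) If they take turns, $0<\theta<1$ and $N\ge2$, the worst cost ratio is at least $\lambda^{-(N-1)}$. If $\theta=0$, it is infinite for $N=2$.

(b) If they move simultaneously, then for every $0\le\theta<1$ the ratio is unbounded for $N=2$, even over games with a unique equilibrium.

#### 2) Bounded order and delay

The plants used so far grow with the horizon. Now fix the augmented order $n$, with any number $p$ of controllers taking turns. Put $Z=U-I$, and let $Z^{[m]}$ be its submatrix with rows $t<m$ and columns $s\ge m$.

For such $t$ and $s$, the product $\langle L_th,L_sh'\rangle_i$ depends on $L_th$ only through its augmented state at move $m$. The rows belonging to each controller therefore have rank at most $n$, and $Z^{[m]}$ has rank at most $pn$. It is also a submatrix of $U-U^\top$, so (7) gives $\|Z^{[m]}\|\le p(1-\theta)/\theta$.

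Appendix A shows that $\|Z\|$ is at most $2\pi$ times the largest nuclear norm of these submatrices. Hence

$$
\|Z\|\le2\pi p^2n(1-\theta)/\theta .
$$

When the right side is at most $1/2$, we have $\|U^{-1}\|\le2$, and (8) gives part (a) below. Parts (b) and (c) are proved in Appendix B.

**Theorem 3.** Let the controllers take turns, and let $0<\theta<1$.

(a) If a $\theta$-aligned game has $4\pi p^2n(1-\theta)\le\theta$, then at every horizon

$$
J(\xi^e)\le\big(1+p^2(1-\theta)^2/\theta^2\big)J^* .
$$

(b) There is a stable plant with two scalar inputs, $d\le9/(1-\theta)$ and $n=4d+5$, together with $\theta$-aligned weights and an initial state, for which $J^*$ is bounded and $J(\xi^e)$ grows exponentially in $N$. None of these data depends on $N$.

(c) If the bound on $d$ is dropped, then for every $\varrho<1/\lambda$ the data in (b) can be chosen so that $J(\xi^e)\ge\varrho^N$ for all large $N$.

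## IV. Extension to Multiple Distributed Controllers

The upper bound (12) already holds for all $p$. This section constructs matching games and then locates the critical horizon.

We use Krein's theorem [16]: a symmetric contraction defined on a subspace of a Euclidean space, with values in the whole space, extends to a symmetric contraction of that space. Let $J$ be a positive definite form on $\mathcal V$, and let $E$ be a subspace. Let $b$ be bilinear on $E\times\mathcal V$ and symmetric on $E\times E$. Suppose that

$$
\|b(h,\cdot)\|_*^2+\theta J(h)\le(1+\theta)\,b(h,h)\qquad(h\in E), \tag{20}
$$

where $\|\cdot\|_*$ is the norm dual to $\sqrt J$. Expanding the square shows that (20) is equivalent to

$$
\big\|b(h,\cdot)-\tfrac{1+\theta}2\langle h,\cdot\rangle\big\|_*\le\tfrac{1-\theta}2\sqrt{J(h)} .
$$

By Krein's theorem, $b$ then extends to a symmetric form lying between $\theta J$ and $J$.

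Let $f=\sum_jf_j\zeta^j\in\mathcal F_p$ have real coefficients. For square-summable sequences, write $\hat y(\zeta)=\sum_ty_t\zeta^{-t}$, and define

$$
F(y)=\frac1{\sqrt\theta}\int|f|\,|\hat y|^2,\qquad b(h,y)=\sum_{t,j\ge0}h_tf_jy_{t+j}=\int\overline{\hat h}\,f\,\hat y. \tag{21}
$$

The form $F$ is invariant under delay. It is positive definite, because the boundary values of $f$ are nonzero almost everywhere.

Let $E_i$ be the space of sequences supported on the moves of controller $i$ before $T$. By (9), $b$ restricts to the Euclidean inner product on $E_i$. For $h\in E_i$, the function $|\hat h|$ is invariant under $\zeta\mapsto\omega\zeta$. The Cauchy–Schwarz inequality therefore gives

$$
\|b(h,\cdot)\|_*^2+\theta F(h)\le2\sqrt\theta\int f^\sharp|\hat h|^2=(1+\theta)|h|^2-\int S_f|\hat h|^2, \tag{22}
$$

where $S_f=2\sqrt\theta\,(c-f^\sharp)\ge0$.

Choose $f$ with $f(\kappa_p)=0$, and let $\mathcal V$ be the space of sequences (18) with $r=\kappa_p$. By (22), condition (20) holds on each $E_i$ with $J=F$. We obtain costs $J_i$ that satisfy (3) and

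$$
\partial J_{i(t)}/\partial v_t=2\textstyle\sum_{j\ge0}f_jy_{t+j}.
$$

By Lemma 2, the equilibrium is $y_t=\kappa_p^{t-T}x_0$. It costs $\kappa_p^{-2T}$ times as much as zero commands. Together with (12), this gives the exact rate.

**Theorem 4.** For $p\ge2$ controllers that take turns, every $0<\theta<1$ and every $N\ge1$,

$$
\kappa_p^{-2pN}\le\mathrm{PoA}_{p,N}(\theta)\le1+\left(\frac{p(1-\theta)}{\theta(1-\kappa_p)}\right)^2\kappa_p^{-2pN},
$$

where $\kappa_p\in(0,1)$ is defined by (9) and (11).

We do not have a closed form for $\kappa_p$ when $p\ge3$. For nearly aligned controllers, however, the answer is explicit for every $p$ (see Appendix C for the proof).

**Theorem 5.** Fix $p\ge2$, and put $\tau_p=2\pi\arcsin(1/\sqrt p)$. Let $\theta\to1$, and let $N$ vary so that $(1-\theta)\log N\to\tau\in[0,\infty)$.

(a) If $\tau<\tau_p$, then

$$
\mathrm{PoA}_{p,N}(\theta)=1+\frac{(1+o(1))\,(1-\theta)^2}{4\sin^2\big((\tau_p-\tau)/(2\pi)\big)} .
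$$

(b) If $\tau>\tau_p$, then

$$
\log\mathrm{PoA}_{p,N}(\theta)=N^{\,1-\tau_p/\tau+o(1)} .
$$

## V. Numerical Results

The table compares the elementary bound on the loss per period with the exact factor for two controllers. The entries are evaluations of (1).

| $\theta$ | Elementary bound $\theta^{-2}$ | Exact factor $1/\lambda$ |
|---|---|---|
| 0.1 | 100 | 6.76 |
| 0.25 | 16 | 1.577 |
| 0.5 | 4 | 1.013 |
| 0.9 | 1.235 | $1+7.3\times10^{-20}$ |

As $\theta\to1$, the modular transformation gives

$$
1-\lambda\sim16\exp\!\Big(-\frac{\pi^2}{2\log(1/\theta)}\Big).
$$

The exponential growth rate is thus smaller than every power of $1-\theta$. The prefactor in Theorem 1 is large in this regime, and Theorem 5 describes the horizons before the growth begins. The first critical values are $\tau_2=\pi^2/2$, $\tau_3\approx3.87$ and $\tau_4=\pi^2/3$.

## VI. Conclusions

We have determined the worst-case growth rate of the loss incurred when a common linear quadratic problem is replaced by a $\theta$-aligned game. With simultaneous moves, no degree of alignment short of agreement gives a bound over all plants. With turns, the loss grows at an exactly identified exponential rate. As $\theta\to1$, the equilibrium stays nearly optimal for horizons exponentially long in $1/(1-\theta)$, whatever the plant and the delays. The sharp constant in the order threshold of Theorem 3 remains open, as does the exact rate for three or more controllers with common state weights.

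## Appendix A

We show that a strictly block upper triangular matrix $Z$ satisfies

$$
\|Z\|\le2\pi\max_m\|Z^{[m]}\|_1,
$$

where $\|\cdot\|_1$ is the nuclear norm. This is a time-varying counterpart of the classical bound on a transfer function by its Hankel singular values [17].

Take unit vectors $h$ and $y$. Put $\nu_m=|h_{m-1}|^2+|y_m|^2$ and $w_{ts}=\sum_{t<m\le s}\nu_m$. Then $\sum_m\nu_m\le2$, and

$$
h^\top Zy=\sum_m\nu_m\sum_{t<m\le s}\frac{h_t^\top Z_{ts}y_s}{w_{ts}},
$$

where terms with $h_t=0$ or $y_s=0$ are omitted. The inner sum is the trace pairing of $Z^{[m]}$ with the block matrix $(h_ty_s^\top/w_{ts})$. It suffices to bound the norm of the scalar matrix $(|h_t||y_s|/w_{ts})$ by $\pi$.

We have $w_{ts}\ge\alpha_t+\beta_s$, where

$$
\alpha_t=\sum_{j=t}^{m-1}|h_j|^2,\qquad \beta_s=\sum_{j=m}^s|y_j|^2 .
$$

The intervals $(\alpha_t-|h_t|^2,\alpha_t)$ are disjoint, and so are the intervals $(\beta_s-|y_s|^2,\beta_s)$. The scalar matrix is entrywise dominated by the matrix of the kernel $1/(\alpha+\beta)$ between the normalized indicators of these intervals. By Hilbert's inequality [18], this kernel has norm $\pi$ on $L^2(0,\infty)$. $\blacksquare$

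## Appendix B

We prove Theorem 3(b) and (c).

*A fixed plant.* Suppose that the function in Section III-A4 is

$$
\psi(\zeta)=\zeta P(\zeta^2)/D(\zeta^2),
$$

where $P$ and $D$ are real polynomials with $\deg P<d$, $\deg D\le d$ and $D(0)=1$. Suppose also that $D$ has no zero in the closed disc, that $\psi$ maps the closed disc into $\mathcal E$, and that $\psi(r)=-1$ with $0<r<1$.

Group the sequence $y$ into pairs $y(k)=(y_{2k},y_{2k+1})$. By (16), $A$ and $B$ are uniformly positive definite $2\times2$ block Toeplitz forms. Substitute

$$
y(k)=\textstyle\sum_jD_ju(k-j).
$$

This is a causal bijection of square-summable sequences that acts separately on each controller, so it only relabels the moves. It multiplies the symbols by $|D|^2$, which makes them positive definite trigonometric polynomials of degree at most $d$.

By the matrix Fejér–Riesz theorem [19], a nonnegative matrix trigonometric polynomial of degree at most $d$ equals $W^*W$ for a matrix polynomial $W$ of degree at most $d$. Apply this after subtracting $(d+2)\delta I$, with $\delta>0$ small. With $s(k)=(u(k-1),\dots,u(k-d-1))$, we obtain

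$$
A=\sum_{k\ge0}\big\{\delta|u(k)|^2+s(k)^\top Q_As(k)\big\},\qquad Q_A\succeq\delta I, \tag{23}
$$

and likewise for $B$.

Let the plant state be $x(k)=(\chi(k),s(k))$, where $\chi(k+1)=\mu\chi(k)$ with $0<\mu<1$, and $x(0)=(1,0)$. This plant is stable, and $n=4d+5$.

Continue $u$ beyond the horizon by requiring $y_{2N+t}=r^t\chi(N)$. The terms of (23) with $k\ge N$ then sum to a nonnegative form in $x(N)$ that does not depend on $N$. Use it as the terminal cost of $A$, and do the same for $B$. Add $\chi(k)^2$ to both stage costs. Then $J=A+B$, $J_1=A+\theta B$ and $J_2=\theta A+B$ have $\theta$-aligned weights.

The added terms do not depend on the moves. By Section III-A4, the equilibrium is $y_t=\mu^Nr^{t-2N}$. Its cost is at least a positive constant times $(\mu^2r^{-4})^N$, while zero commands have bounded cost. We choose $\mu$ close to one.

*Proof of (c).* Take for $\psi$ a Taylor polynomial of high degree of $-\sigma^{-1}(\rho\zeta)$, with $\rho<1$ close to one. Then $r$ can be made arbitrarily close to $\lambda^{1/4}$.

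*Proof of (b).* We construct odd rational functions $\phi_j$ that map the closed disc into $\mathcal E$, starting from $\phi_0=0$. Put $z_j=\phi_j(1)$. While $z_j\le1$, let

$$
\phi_{j+1}(\zeta)=\phi_j(\zeta)+\tfrac12\operatorname{dist}(z_j,\partial\mathcal E)\,\frac{\delta_j\zeta}{1-(1-\delta_j)\zeta^2}.
$$

The last fraction has modulus at most one and equals one at $\zeta=1$. As $\delta_j\to0$, it tends to zero uniformly away from $\pm1$. Near $\pm1$, the function $\phi_j$ is close to $\pm z_j$. Hence $\phi_{j+1}$ maps the closed disc into $\mathcal E$ if $\delta_j$ is small enough.

The squared distance from $z\in[0,1]$ to the boundary point $\cosh\varepsilon\cos b+\mathrm i\sinh\varepsilon\sin b$ is

$$
(\cos b-z\cosh\varepsilon)^2+(1-z^2)\sinh^2\varepsilon .
$$

Thus $z_{j+1}\ge z_j+\frac\varepsilon2\sqrt{1-z_j}$, and also $z_{j+1}>z_j$. Each step that ends at or below one decreases $\sqrt{1-z_j}$ by at least $\varepsilon/4$. So $z_d>1$ for some $d\le4/\varepsilon+1\le9/(1-\theta)$. The function $\psi=-\phi_d$ has the required form and takes the value $-1$ in $(0,1)$. $\blacksquare$

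## Appendix C

We prove Theorem 5. Put $\alpha_p=\arcsin(1/\sqrt p)$, and note that $\varepsilon\sim(1-\theta)/2$. Constants may depend on $p$ and on the parameter $\beta$ introduced below.

*Step 1: A lower bound for functions in $\mathcal F_p$.* Let $f\in\mathcal F_p$ have real coefficients. By (9), $|f|+|p-f|\le pc$, so $w=2f/p-1$ maps the disc into $\mathcal E$. The function $\Theta=(1+\sigma)/(1-\sigma)$ has positive real part on $\mathcal E$ and increases along the real axis. Harnack's inequality gives

$$
\Theta(w(s))\ge\tfrac{1-s}2\,\Theta(w(0)),\qquad 0\le s<1 .
$$

Poisson summation in (14) gives

$$
\Theta(\sin b)=\frac{\sum_{m\text{ even}}e^{-(b-\pi/2-m\pi)^2/(4\varepsilon)}}{\sum_{m\text{ odd}}e^{-(b-\pi/2-m\pi)^2/(4\varepsilon)}} .
$$

For $|b|\le\pi/2$ and $\varepsilon\le1$, the two sums are comparable to their terms with $m=0$ and $m=-1$, respectively. Hence $\log\Theta(\sin b)=\pi b/(2\varepsilon)+O(1)$. The value $f=p\sin^2\alpha$ corresponds to $b=2\alpha-\pi/2$. It follows that, for some constant $C$,

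$$
f(s)\ge p\sin^2\alpha\quad\text{whenever}\quad0<\alpha\le\alpha_p-\frac\varepsilon\pi\Big(\log\frac1{1-s}+C\Big). \tag{24}
$$

*Step 2: Nearly extremal functions.* Fix $\beta\in(0,1)$. Let $s_0=1-\varepsilon^2<s\le1$, and define

$$
\Lambda(z)=\log\frac{1-s_0z}{1-sz},\qquad \alpha(z)=\alpha_p-\frac{\beta\varepsilon}\pi\Lambda(z),\qquad W(z)=p\sin^2\alpha(z),
$$

$$
f(\zeta)=1+\big(W(\zeta^p)-1\big)\frac{\zeta+\dots+\zeta^{p-1}}{p-1}. \tag{25}
$$

The first condition in (9) holds, because $f-1$ contains no power of $\zeta$ divisible by $p$.

The argument of the logarithm has positive real part, so $|\operatorname{Im}\alpha|\le\beta\varepsilon/2$. We also have $\Lambda(z)=\int_{s_0}^sz(1-\rho z)^{-1}d\rho$ and $|1-z|\le2|1-\rho z|$. Therefore $|(1-z)\Lambda(z)|\le2\varepsilon^2$, and $(1-z)(W(z)-1)=O(\varepsilon^3)$.

Let $\zeta$ be the $p$-th root of $z$ nearest to one, so that $1-\zeta=O(|1-z|)$. Then

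$$
f(\zeta)=W(z)+O(\varepsilon^3),\qquad f(\omega^j\zeta)=\frac{p-W(z)}{p-1}+O(\varepsilon^3)\quad(0<j<p).
$$

Since $|\sin\alpha|^2+|\cos\alpha|^2=\cosh(2\operatorname{Im}\alpha)$, this gives

$$
f^\sharp=\cosh(2\operatorname{Im}\alpha)+O(\varepsilon^3)\le\cosh(\beta\varepsilon)+O(\varepsilon^3). \tag{26}
$$

For small $\varepsilon$, it follows that $f\in\mathcal F_p$ and that $S_f$ is at least a positive constant times $\varepsilon^2$.

*Step 3: Proof of (b).* Take $s=1$, and choose $z_0\in(0,1)$ with $\alpha(z_0)=0$. Then

$$
1-z_0\ge\varepsilon^2e^{-\pi\alpha_p/(\beta\varepsilon)} .
$$

At $\zeta_0=z_0^{1/p}$ we have $f(\zeta_0)=O(\varepsilon^3)$. By the margin in (26), the function $(f-f(\zeta_0))/(1-f(\zeta_0))$ still belongs to $\mathcal F_p$, and it vanishes at $\zeta_0$. Hence $1-\kappa_p\ge(1-z_0)/p$.

In particular, $\kappa_p<1$ for $\theta$ near one. This extends to every $\theta$, since $\mathcal F_p$ grows as $\theta$ decreases.

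Letting $\beta\to1$, and using (24) for the reverse inequality, we obtain

$$
(1-\theta)\log\frac1{1-\kappa_p}\longrightarrow2\pi\alpha_p=\tau_p .
$$

For $\tau>\tau_p$, this gives $2pN\log(1/\kappa_p)=N^{1-\tau_p/\tau+o(1)}$. The logarithm of the prefactor in Theorem 4 is $O(\log N)$, so (b) follows.

*Step 4: The upper bound in (a).* For a real unit vector $h$, the polynomial $f_h$ has degree below $pN$ and is bounded by $pc$ on the disc. Bernstein's inequality gives $f_h(1)=f_h(1-\varepsilon/N)+O(\varepsilon)$. By (24), uniformly over all games,

$$
h^\top Uh\ge\ell-o(1),\qquad \ell=p\sin^2\big(\alpha_p-\tau/(2\pi)\big)>0 .
$$

Thus $|\eta|\le|g|/(\ell-o(1))$ in (6). By (7), $\|G-U\|=o(1)$, so

$$
\eta^\top G\eta=(1+o(1))\,\eta^\top U\eta\le(1+o(1))\,|g|^2/\ell .
$$

The bound on $|g|^2$ in (7) gives the required estimate.

*Step 5: The lower bound in (a).* If $\tau>0$, use (25) with $s=1-1/(\varepsilon N)$, which exceeds $s_0$ for small $\varepsilon$. If $\tau=0$, use $f\equiv1$.

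Let $e=(1,\dots,1)/\sqrt N\in\mathbb R^T$, so that $|e|^2=p$, and put $e_i=\Pi_ie$. The function $|\hat e_i|^2$ is the Fejér kernel of order $N$ in $z=\zeta^p$, and is the same for every $i$. It has mass $1-o(1)$ on the arc $|1-z|\le1/(\sqrt\varepsilon N)$.

For $\tau>0$, we have $\Lambda(z)=\Lambda(1)+O(\sqrt\varepsilon)$ on that arc, where $\Lambda(1)=\log(\varepsilon^3N)$. By (26), $S_f=(1+o(1))\varepsilon^2$ there. Off the arc, $1/S_f=O(\varepsilon^{-2})$. Similarly, $|\hat e|^2/p$ is a Fejér kernel concentrated at $\zeta=1$. Hence

$$
\gamma^{-2}:=\int\frac{|\hat e_i|^2}{S_f}=\frac{1+o(1)}{\varepsilon^2},\qquad \int|f|\,|\hat e|^2\longrightarrow p^2\sin^2\Big(\alpha_p-\frac{\beta\tau}{2\pi}\Big). \tag{27}
$$

For $\tau=0$, both statements follow directly from $f\equiv1$.

With $F$ and $b$ as in (21), put $J=x_0^2+F(v)$ for $v\in\mathbb R^T$. For $h\in E_i$, prescribe

$$
\langle h,(x_0,v)\rangle_i=b(h,v)+\gamma x_0\,h^\top e .
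$$

The new term adds $\gamma^2(h^\top e)^2$ to the squared dual norm. By the Cauchy–Schwarz inequality and the definition of $\gamma$, this is at most $\int S_f|\hat h|^2$. So (22) implies (20), and the prescriptions extend to costs $J_i$ that satisfy (3).

Take $x_0=1$, so that $J^*=1$. By Lemma 2, the equilibrium $v$ satisfies $b(e,v)=-\gamma p$. A last use of the Cauchy–Schwarz inequality gives

$$
\gamma^2p^2\le\sqrt\theta\,F(v)\int|f|\,|\hat e|^2 .
$$

By (27),

$$
\mathrm{PoA}_{p,N}(\theta)-1\ge F(v)\ge\frac{(1+o(1))\,\varepsilon^2}{\sin^2\big(\alpha_p-\beta\tau/(2\pi)\big)} .
$$

Letting $\beta\to1$ completes the proof. $\blacksquare$
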